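\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\wt}{\widetilde}

\newtheorem{RHP}{Riemann-Hilbert problem}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On the Zakharov-Shabat potential of the real Ginibre ensemble:\\ a convergent left-tail series and the poles in the complex plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F(s)$ be the limiting distribution function of the shifted largest real eigenvalue of a real Ginibre matrix. Baik and Bothner expressed it through the Zakharov-Shabat potential $q(x;\gamma)$ with reflection coefficient $-\sqrt\gamma\,\e^{-k^2/4}$, taken at $\gamma=1$. Minakov found the leading behaviour of $q$ as $x\to-\infty$, and stated that the error decays faster than every exponential.

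We prove three results for $0<\gamma\le1$. First, we express $q$ and $F$ by explicit series of exponentials, which converge for all $x<0$, and indeed for $|\arg(-x)|<\pi/4$. They give asymptotics uniform in $\gamma$, and show that the error is only exponentially small: the relative correction to the left tail of $F$ oscillates with amplitude of exact order $\e^{-\sqrt{2\pi}|s|}$. Second, $q$ is meromorphic and has no poles in the open quadrants $|\arg(\pm x)|<\pi/4$ or on the imaginary axis, and the angle $\pi/4$ is sharp. Third, $F$ is entire of order four, with $\ln|F(is)|=\pi^2s^4/96+\O(s^2)$ as $s\to\pm\infty$, and the number of poles of $q$ in $|x|<t$, each counted with the square of its integer residue, is of exact order $t^4$.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix $\gamma\in(0,1]$ and put
\[
R(k)=-\sqrt\gamma\,\e^{-k^2/4}.
\]
We study the following Riemann-Hilbert problem (RHP) with $r=R$.

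\begin{RHP}\label{RHP}
Given $x\in\R$ and a function $r$ on $\R$, find a $2\times2$ matrix $\M(k)$ with these properties:
\begin{itemize}
\item analyticity: $\M$ is analytic off $\R$ and has continuous boundary values $\M_\pm(k)=\M(k\pm i0)$;
\item jump:
$\M_-=\M_+\begin{pmatrix}1&\overline{r(k)}\,\e^{-2ikx}\\-r(k)\e^{2ikx}&1-|r(k)|^2\end{pmatrix}$ for $k\in\R$;
\item normalization: $\M(k)\to\1$ as $k\to\infty$.
\end{itemize}
\end{RHP}

\noindent The potential is $q(x)=-2i\lim_{k\to\infty}k\M_{12}(k)$. Let $H_x$ be the operator on $L^2(0,\infty)$ with kernel $\sqrt{\gamma/\pi}\,\e^{-(2x+u+v)^2}$, and let $D_\pm(x)=\det(1\pm H_x)$. We display $\gamma$ only when needed. By the classical formulas of inverse scattering, recalled in Lemma~\ref{lem:det},
\begin{equation}\label{qD}
q=-\partial_x\ln\frac{D_+}{D_-},\qquad q^2=-\partial_x^2\ln(D_+D_-),\qquad D_\pm(+\infty)=1.
\end{equation}
The link with random matrices is as follows.

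\begin{thrm}[Baik, Bothner {\cite[Theorem 1.11]{BB20}}]\label{thm:BB}
Let $z_j$ be the eigenvalues of an $n\times n$ matrix whose entries are independent standard real Gaussians. For $s\in\R$,
\[
F(s):=\lim_{n\to\infty}\mathbb P\Big(\max_{z_j\in\R}z_j\le\sqrt n+s\Big)=D_-(s/2;1).
\]
\end{thrm}

This builds on Rider, Sinclair \cite{RS} and on Poplavskyi, Tribe, Zaboronski \cite{PTZ}, who found $\ln F(s)$ up to $\O(1)$ as $s\to-\infty$. FitzGerald, Tribe, Zaboronski \cite{FTZ20} computed the constant term, with error $o(|s|^{-1+\varepsilon})$. The constants for $\gamma<1$ were obtained in \cite{BB22,FTZ22}; see also \cite{Bo} for general Hankel kernels.

The potential itself was studied by Minakov \cite[Theorem 2]{Mi}. He showed that $q$ is smooth on $\R$, and found its leading terms as $x\to-\infty$, separately for fixed $\gamma<1$ and for $\gamma=1$. His theorem asserts errors $\O(\e^{-C|x|})$ for every $C$. This rests on the statement, in the proof of \cite[Lemma 10]{Mi}, that $1-\gamma\e^{-k^2/2}$ vanishes only at $k=\pm i\sqrt{-2\ln\gamma}$. There are infinitely many other zeros. We shall see that his leading terms are correct, but the error bound is not.

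So we ask: \emph{what exactly is $q$ on the negative half-line, and how far does that description extend into the complex plane?} To state the answer, put $\kappa=\sqrt{-2\ln\gamma}$ and
\[
T(k)=\exp\Big[\frac1{2\pi i}\int_\R\frac{\ln(1-\gamma\e^{-s^2/2})}{s-k}\,\d s\Big]\quad(\Im k>0),\qquad
T_1=\frac{\Li_{3/2}(\gamma)}{\sqrt{2\pi}},
\]
\[
E=\exp\Big[\frac1{4\pi}\int_0^\gamma\Big(\frac{\Li_{1/2}(s)^2}{s}-\frac\pi{1-s}\Big)\d s\Big].
\]
For $n\in\Z$ if $\gamma<1$, and for $n\in\Z^*=\Z\setminus\{0\}$ if $\gamma=1$, let
\[
p_n=\sqrt{\kappa^2+4\pi in},\qquad \beta_n=\Re p_n>0,\qquad c_n=(-1)^n\frac{T(ip_n)^2}{2p_n^2}\ne0 .
\]
The letter $S$ always denotes a \emph{finite} set of such indices, and
\[
W_S(x)=\prod_{n\in S}c_n\e^{2p_nx}\prod_{m,n\in S,\ m<n}\Big(\frac{p_m-p_n}{p_m+p_n}\Big)^2,\qquad W_\emptyset=1 .
\]
Define the real number $\ell$ by $c_0=\e^{-\kappa\ell}$ if $\gamma<1$, and by $\ell=-\sqrt{2/\pi}\,\zeta(\frac12)$ if $\gamma=1$. Finally, let
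\[
X=\ell-2x,\qquad \Omega_\pm=\{x\ne0:|\arg(\pm x)|<\pi/4\},\qquad d(x)=|\Re x|-|\Im x| .
\]

\begin{thrm}\label{main}
Let $0<\gamma\le1$.
\begin{enumerate}[(a)]
\item The functions $D_\pm$ are entire, and $\ln|D_\pm(x)|\le C(1+|x|^4)$. The function $q$ is positive on $\R$ and meromorphic in $\mathbb C$. Its poles $x_j$ are exactly the zeros of $D_+D_-$. They are simple, their residues $\nu_j$ are integers, and $D_+D_-$ vanishes at $x_j$ to order $\nu_j^2$.

\item There are no poles in $\Omega_+\cup\Omega_-\cup i\R$.

\item For every $x\in\Omega_-$, in particular for every $x<0$,
\begin{equation}\label{series}
D_\pm(x)=\frac{E\,\e^{T_1x}}{\sqrt{1\mp\sqrt\gamma}}\sum_{S\subset\Z}(\mp1)^{|S|}W_S(x)\qquad\text{if }\gamma<1,
\end{equation}
while for $\gamma=1$
\begin{equation}\label{series1}
\begin{split}
D_-(x)&=\sqrt2\,E\,\e^{T_1x}\sum_{S\subset\Z^*}W_S(x),\\
D_+(x)&=2E\,\e^{T_1x}\sum_{S\subset\Z^*}(-1)^{|S|}\Big(X+\sum_{n\in S}\frac4{p_n}\Big)W_S(x).
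\end{split}
\end{equation}
These series converge absolutely and locally uniformly in $\Omega_-$, and diverge outside its closure. Together with \eqref{qD} they give $q$ exactly.

\item Uniformly in $\gamma\in(0,1]$ and in $x\in\Omega_-$ with $d(x)\ge2$,
\begin{equation}\label{uniform}
\begin{split}
q(x)&=\frac{2\kappa}{\sinh\kappa X}+\O\big(\e^{-2\sqrt{2\pi}\,d(x)}\big),\\
\int_x^{+\infty}q^2&=2T_1-\frac{4\kappa}{\e^{2\kappa X}-1}+\O\big(\e^{-2\sqrt{2\pi}\,d(x)}\big),\\
\int_x^{+\infty}q&=\operatorname{artanh}\sqrt\gamma+\ln\tanh\frac{\kappa X}2+\O\big(\e^{-2\sqrt{2\pi}\,d(x)}\big).
\end{split}
\end{equation}
The paths of integration lie in $\Omega_-\cup\R$. At $\gamma=1$ the main terms mean their limits $2/X$, $2T_1-2/X$ and $\ln(\sqrt2X)$. For fixed $\gamma$ and real $x\to-\infty$,
\begin{equation}\label{sharp}
q(x)=\frac{2\kappa}{\sinh\kappa X}+8\Re\big(p_1c_1\e^{2p_1x}\big)+\O\big(|x|^{-1}\e^{2\beta_1x}\big).
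\end{equation}
Thus the exact decay rate of the error is $2\beta_1$, which equals $2\sqrt{2\pi}$ at $\gamma=1$.

\item For fixed $\gamma$ and real $y\to\pm\infty$, both determinants satisfy
\[
\ln|D_\pm(iy)|=\frac{\pi^2}6\,y^4+\O(y^2).
\]

\item For every $\varepsilon>0$, each of the sectors $|\arg(\pm x)|<\pi/4+\varepsilon$ contains infinitely many poles. Let $\Gamma$ be any of the four octants $m\pi/4\le\arg x\le(m+1)\pi/4$, $m=1,2,5,6$. For fixed $\gamma$ and $t\to\infty$,
\begin{equation}\label{count}
\sum_{x_j\in\Gamma,\ |x_j|<t}\nu_j^2\,\big|\Im x_j^{-4}\big|=\frac{2\pi}3\ln t+\O(1),\qquad
C^{-1}t^4\le\sum_{x_j\in\Gamma,\ |x_j|<t}\nu_j^2\le Ct^4 .
\end{equation}
\end{enumerate}
\end{thrm}

\begin{cor}
The function $F$ is entire of order exactly four, has no zeros in $\Omega_+\cup\Omega_-\cup i\R$, and satisfies $\ln|F(is)|=\pi^2s^4/96+\O(s^2)$ as $s\to\pm\infty$. With $\gamma=1$, for every $s<0$,
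\[
F(s)=\sqrt2\,E\exp\Big(\frac{\zeta(3/2)}{2\sqrt{2\pi}}\,s\Big)\sum_{S\subset\Z^*}W_S(s/2).
\]
Put $a=T\big(\sqrt{2\pi}\,(i-1)\big)^2\neq0$. As $s\to-\infty$, the last sum equals
\[
1-\frac{|a|}{4\pi}\,\e^{\sqrt{2\pi}\,s}\sin\big(\sqrt{2\pi}\,s+\arg a\big)+\O\big(\e^{2\sqrt\pi\,s}\big).
\]
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:BB} with (a), (b), (c), (e). At $\gamma=1$ we have $p_{\pm1}=\sqrt{2\pi}(1\pm i)$ and $c_1=\overline{c_{-1}}=ia/(8\pi)$. Every nonempty $S$ other than $\{1\}$ and $\{-1\}$ has $\sum_{n\in S}\beta_n\ge\beta_2=2\sqrt\pi$. Absolute convergence at $s=-1$ then gives the error term.
\end{proof}

\begin{rem}
Suppose each real eigenvalue is kept independently with probability $\alpha\in(0,1)$, and let $\gamma=\alpha(2-\alpha)$. By \cite[Theorem 1.8]{BB22}, the largest one kept has limiting distribution function
$(4-2\alpha)^{-1/2}\sum_\pm(1\mp\sqrt\gamma)^{1/2}D_\pm(s/2)$. By \eqref{series}, for $s<0$ this equals
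\[
\sqrt{\frac2{2-\alpha}}\;E\,\e^{T_1s/2}\sum_{S\subset\Z,\ |S|\text{ even}}W_S(s/2).
\]
The term $S=\emptyset$ is the tail formula of \cite[Theorem 1.13]{BB22}.
\end{rem}

\begin{rem}
In the notation of \cite{Mi}, $c_0=L_{-1}(\gamma)/(2\kappa_\gamma)$ and $\ell(1)=L_1(1)$. Lemma~\ref{lem:ell} confirms the expansion $c_0=1-\ell(1)\kappa+l_2\kappa^2-l_3\kappa^3+\dots$ with $l_2=\ell(1)^2/2$ conjectured in \cite[Remark 6]{Mi}, and gives $6l_3=\ell(1)^3+\sqrt{2/\pi}\,\zeta(-\frac12)$. That lemma is essentially a formula of Chang, Peres \cite{CP} for Gaussian random walks.
\end{rem}

\begin{rem}
The only asymptotic result that we import is \eqref{FTZ}, from \cite{FTZ22}. It identifies the prefactor $E$. The passage to the left reflection coefficient and the evaluation of the RHP at $k=0$ follow \cite{Mi}, where the latter idea is credited to Gamayun. Identity \eqref{LR} is of Borodin--Okounkov type \cite{BO}, and the $W_S$ have the form of Hirota's multi-soliton terms \cite{Hi}. Exponentially small corrections indexed by the zeros of a symbol appear for Bessel determinants in Bajnok, Boldis, Korchemsky \cite{BBK}.

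Part (b) is an analogue of the theorem of Huang, Xu, Zhang \cite{HXZ} on the Hastings--McLeod solution. Excluding poles by an operator norm bound is an idea of Bertola \cite{Be}. The integrals \eqref{gas} are those of the $O(2)$ matrix model \cite{Ko}, and we bound them by Onsager's device of smearing charges. We know of no earlier version of \eqref{series}, \eqref{series1}, or of results on the complex poles of $q$. We do not determine the angular density of the poles, nor whether $|\nu_j|=1$ always.
\end{rem}

\section{Proof of (a), (b)}

Let $r$ be a Schwartz function and $f(y)=-\frac1{2\pi}\int_\R r(k)\e^{iky}\d k$. Let $H_x$ be the operator on $L^2(0,\infty)$ with kernel $f(2x+u+v)$. For $r=R$ this is the operator of the Introduction. The kernel is the restriction of a Schwartz function on $\R^2$. So $H_x$ is trace class, smooth in $x$, and tends to $0$ in trace norm as $x\to+\infty$.

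Write $\hat g(k)=\int g(u)\e^{iku}\d u$ and $(Jh)(k)=h(-k)$. Let $\Pi$ be the orthogonal projection of $L^2(\R)$ onto the transforms of functions supported in $(0,\infty)$. Then
\begin{equation}\label{Fourier}
\widehat{H_xg}=\Pi J(w\hat g),\qquad w(k)=-r(k)\e^{2ikx}.
\end{equation}
A compact operator attains its norm. Hence
\begin{equation}\label{norm}
\|H_x\|<1\quad\text{for }x\in\R,\qquad\text{provided }|r|<1\text{ almost everywhere}.
\end{equation}
The next lemma is classical, cf. \cite{Dy,BB20,Bo}. We prove it because we need it for two different $r$. Let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_3=\operatorname{diag}(1,-1)$, and let $\M^{(1)},\M^{(2)}$ be the columns of $\M$.

\begin{lemma}\label{lem:det}
Suppose also that $r(-k)=\overline{r(k)}$ and $|r|<1$ almost everywhere. Then $D_\pm=\det(1\pm H_x)>0$ on $\R$, and RHP~\ref{RHP} has a unique solution. It satisfies $\M(k)=\sigma_1\M(-k)\sigma_1$ and $\M=\1+m/k+\O(k^{-2})$, where $\sigma_1m\sigma_1=-m$. Formulas \eqref{qD} hold, and
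\begin{equation}\label{dlog}
\partial_x\ln D_\pm=-i(m_{22}\mp m_{12}),\qquad (\M_{12}+\M_{22})(+i0)=\frac{D_+}{D_-}.
\end{equation}
\end{lemma}

\begin{proof}
Now $f$ is real and $H_x$ is self-adjoint, so $D_\pm>0$ by \eqref{norm}. The jump has determinant one, so uniqueness follows from Liouville's theorem. For a matrix with the stated symmetry, the jump condition is equivalent to its first column,
\begin{equation}\label{column}
\M_+^{(1)}=\M_-^{(1)}+r\,\e^{2ikx}\M_+^{(2)},\qquad\text{where }\M_-^{(1)}(k)=\sigma_1\M_+^{(2)}(-k).
\end{equation}
Put $h(u)=f(2x+u)$ and solve
\begin{equation}\label{Marchenko}
A=H_xB,\qquad B=h+H_xA,\qquad\text{that is,}\qquad B\mp A=(1\pm H_x)^{-1}h .
\end{equation}
The functions $A,B$ are smooth in $x$ and Schwartz in $u\ge0$, and they tend to zero in $L^1$ as $x\to+\infty$. Extend them by zero to $u<0$. Set $\M^{(2)}=(\hat B,1+\hat A)^T$ for $\Im k\ge0$, and define $\M_+^{(1)}$ by \eqref{column}. Then $\M_+^{(1)}-(1,0)^T=\int_\R\psi(u)\e^{-iku}\d u$, where for $u>0$
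\[
\psi=(A-H_xB,\ B-h-H_xA)^T=0 .
\]
So $\M^{(1)}_+$ extends analytically to $\Im k>0$. The symmetry defines $\M$ for $\Im k<0$, and this solves the RHP. Integration by parts gives the expansion at infinity, with $m_{12}=iB(0)$ and $m_{22}=iA(0)$, and \eqref{column} gives $\sigma_1m\sigma_1=-m$. In particular $q=2B(0)$.

The operator $H_x$ is equivalent to the kernel $f(u+v)$ on $(x,\infty)$. Differentiating the determinant in the endpoint gives
\[
\partial_x\ln D_\pm=\mp\big((1\pm H_x)^{-1}h\big)(0)=A(0)\mp B(0).
\]
This proves the first formulas in \eqref{dlog} and \eqref{qD}.

Next, differentiate \eqref{Marchenko} and integrate by parts. We get
\[
A_x=-qh+H_x(B_x-2B_u),\qquad B_x-2B_u=H_xA_x,
\]
where the subscripts on $A,B$ are derivatives. Comparison with \eqref{Marchenko} yields $A_x=-qB$ and $B_x-2B_u=-qA$. The first equation at $u=0$ is the second formula in \eqref{qD}. Integrating their sum in $u$ shows that $Y=1+\int_0^\infty(A+B)\d u$ solves $Y_x=-qY$ with $Y(+\infty)=1$. Hence $Y=D_+/D_-$, which completes \eqref{dlog}.
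\end{proof}

From now on $H_x$ corresponds to $r=R$, and $x$ may be complex. Formula \eqref{Fourier} remains valid. We write $s_n(\cdot)$ for singular values.

\begin{lemma}\label{lem:sing}
There is an absolute constant $C$ such that $s_{n+1}(H_x)\le C\e^{12|x|^2-n/200}$ for $n\ge0$ and $x\in\mathbb C$.
\end{lemma}

\begin{proof}
For $t\ge0$,
\begin{equation}\label{gauss}
|\e^{-(t+2x)^2}|\le\e^{12|x|^2-t^2/2}.
\end{equation}
Let $\Lambda=\sqrt n/10$. By \eqref{gauss}, the part of the kernel outside $[0,\Lambda]^2$ has Hilbert--Schmidt norm at most $\e^{12|x|^2-n/200}$. On $[0,\Lambda]^2$, replace the kernel by its Taylor polynomial of degree $n-1$ in $u$. This gives an operator of rank at most $n$. By Cauchy's estimate on $|u|=\e\Lambda$, the pointwise error is at most $2\e^{(4\Lambda+2|x|)^2-n}\le2\e^{8|x|^2-n/2}$. Its Hilbert--Schmidt norm is at most $\Lambda$ times this.
\end{proof}

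\begin{proof}[Proof of (a)]
By \eqref{gauss} and Hadamard's inequality, the Fredholm series of $D_\pm$ converge locally uniformly. So $D_\pm$ are entire, and $D_\pm(\bar x)=\overline{D_\pm(x)}$. Lemma~\ref{lem:sing} gives
\[
\ln|D_\pm|\le\sum_n\ln(1+s_n(H_x))\le C(1+|x|^4).
\]
On $\R$ we have $q=2B(0)=2\sum_{j\ge0}(H_x^{2j}h)(0)>0$. The identities \eqref{qD} continue to $\mathbb C$. If $D_\pm$ vanish at a point to orders $n_\pm\geq0$, the first identity shows that $q$ has at most a simple pole there, with residue $n_--n_+$. The second gives $(n_--n_+)^2=n_++n_-$.
\end{proof}

In $\Omega_+$ the kernel is bounded by $|\e^{-4x^2}|\e^{-u^2-v^2}$, so the Fredholm series also gives
\begin{equation}\label{right}
D_\pm(x)=1+\O\big(|\e^{-4x^2}|\big),\qquad x\in\Omega_+ .
\end{equation}

\begin{proof}[Proof of (b)]
\textbf{The quadrants.} Fix $y\in\R$. For $|\arg\omega|<\pi/4$ consider the kernel $\omega\sqrt{\gamma/\pi}\,\e^{-\omega^2(2y+u+v)^2}$. Its two Fredholm determinants are analytic in $\omega$, again by Hadamard's inequality. For $\omega>0$ they equal $D_\pm(\omega y)$ by scaling. Hence they do so throughout the sector. This kernel corresponds to $r(k)=R(k/\omega)$ at the real point $y$, and $|R(k/\omega)|<1$ for real $k\ne0$. By \eqref{norm}, $D_\pm(\omega y)\ne0$.

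\textbf{The imaginary axis.} Let $x=-iy$ with $y\in\R$. Then $w(k)=\sqrt\gamma\,\e^{-k^2/4+2ky}$ is positive and bounded. On $L^2(\R)$ define
\begin{equation}\label{K}
K=\sqrt w\,\Pi J\sqrt w .
\end{equation}
By \eqref{Fourier}, $\hat H=\Pi Jw\Pi$ is unitarily equivalent to $H_x\oplus0$. Thus $K^2=\sqrt w\,\hat HJ\sqrt w$ is trace class. Since $\hat H=\Pi\hat H\Pi$, cyclicity of the determinant gives
\begin{equation}\label{detK}
\det(1-K^2)=\det(1-\hat HJw)=\det(1-\hat H^2)=(D_+D_-)(-iy).
\end{equation}
The norm of $K$ can be large, but its Hermitian part cannot. Indeed, $J\Pi=(1-\Pi)J$ implies
\begin{equation}\label{herm}
K+K^*=\sqrt w\,J\sqrt w=\sqrt\gamma\,\e^{-k^2/4}J,\qquad \|K+K^*\|\le1 .
\end{equation}
Therefore $\Re\langle(1\pm K)g,g\rangle\ge\frac12\|g\|^2$, and
\begin{equation}\label{quarter}
\|(1-K^2)g\|\ge\tfrac14\|g\| .
\end{equation}
So the determinant \eqref{detK} does not vanish.
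\end{proof}

\section{Analysis for $x\to-\infty$ and proof of (c), (d)}

\subsection{Functions $T$, $L$ and the numbers $c_n$, $\ell$}

The function $2\ln|T|$ is the Poisson integral of a negative function, so $|T|\le1$. Also $T(-\bar k)=\overline{T(k)}$. Expanding the logarithm gives $T_1=-\frac1{2\pi}\int_\R\ln(1-R^2)$, whence $|\ln T(k)|\le T_1/\Im k$. For $n\ne0$, the number $c_n=\overline{c_{-n}}$ is continuous in $\gamma\in(0,1]$ by dominated convergence.

We have $|\arg p_n|\le\pi/4$. Hence $|p_m-p_n|\le|p_m+p_n|$, and $\Re(p_nx)\le-\beta_nd(x)$ in $\Omega_-$. The numbers $\beta_n$ increase strictly with $|n|$, and $\beta_n\ge\sqrt{2\pi|n|}$. So for all $\gamma$,
\begin{equation}\label{Wbound}
|W_S(x)|\le\prod_{n\in S}\frac{\e^{-2\beta_nd(x)}}{8\pi|n|}\le\prod_{n\in S}\frac{\e^{-2\sqrt{2\pi|n|}\,d(x)}}{8\pi|n|},\qquad S\subset\Z^*,\ x\in\Omega_- .
\end{equation}
For $\gamma<1$, also $|W_{S\cup\{0\}}|\le|c_0\e^{2\kappa x}W_S|$. This proves the convergence claimed in (c). If $x\notin\overline{\Omega_-}$, then $\Re(p_nx)\ge c\sqrt{|n|}$ with $c>0$, either as $n\to+\infty$ or as $n\to-\infty$. Since $T(ip_n)\to1$, the terms with $|S|=1$ are then unbounded.

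\begin{lemma}\label{lem:ell}
The number $\ell$ is positive and continuous in $\gamma\in(0,1]$. For $0\le\kappa<2\sqrt\pi$,
\[
\ell=-\sqrt{\frac2\pi}\sum_{j\ge0}\frac{\zeta(\frac12-j)}{j!\,(2j+1)}\Big(-\frac{\kappa^2}2\Big)^j .
\]
\end{lemma}

\begin{proof}
Let $\kappa>0$ and $z=\kappa^2(1+s^2)/2$. Then
\[
\ln T(i\kappa)^2=\frac1\pi\int_\R\frac{\ln(1-\e^{-z})}{1+s^2}\,\d s,\qquad
\ln(2\kappa^2)=\frac1\pi\int_\R\frac{\ln z}{1+s^2}\,\d s .
\]
Since $(1+z)^{-1}\le(1-\e^{-z})/z<1$, their difference $\ln c_0$ is negative and tends to $0$ with $\kappa$. Differentiation gives $\partial_\kappa\ln c_0=\sqrt{2/\pi}\,\Li_{1/2}(\gamma)-2/\kappa$. It remains to integrate the classical expansion
\begin{equation}\label{Li}
\Li_{1/2}(\e^{-t})=\sqrt{\pi/t}+\sum_{j\ge0}\zeta(\tfrac12-j)\frac{(-t)^j}{j!},\qquad0<t<2\pi,
\end{equation}
with $t=\kappa^2/2$, and to recall that $\zeta(\frac12)<0$.
\end{proof}

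By \eqref{Li}, the integrand in the definition of $E$ is $\O((1-s)^{-1/2})$. So $E$ is also continuous on $(0,1]$.

For $\gamma<1$, the function $\ln(1-R^2)$ is Schwartz. So $T$ is smooth and nonzero up to $\R$, with bounded derivatives, and
\[
T(k)=1-\frac{iT_1}k+\O(k^{-2}),\qquad T(k)T(-k)=1-R(k)^2\quad(k\in\R),\qquad T(0)=\sqrt{1-\gamma}.
\]
The left reflection coefficient
\begin{equation}\label{L}
L(k)=-R(k)\frac{T(k)}{T(-k)}=\frac{T(k)^2}{2\sinh\frac{k^2+\kappa^2}4}
\end{equation}
satisfies the hypotheses of Lemma~\ref{lem:det}. The last expression continues it to $\Im k>0$. Its poles there are the points $ip_n$, $n\in\Z$. They are simple, with residues $-2ip_nc_n$.

\subsection{The case $\gamma<1$, and proof of \eqref{series}}

A tilde marks the objects of Lemma~\ref{lem:det} for $r=L$.

\begin{lemma}
For $\gamma<1$ and $x\in\R$,
\begin{equation}\label{LR}
D_\pm(x)=\frac{E\,\e^{T_1x}}{\sqrt{1\mp\sqrt\gamma}}\,\wt D_\pm(-x).
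\end{equation}
\end{lemma}

\begin{proof}
Put $\wt\M=\sigma_1\M T^{-\sigma_3}\sigma_1$ for $\Im k>0$, and $\wt\M(k)=\sigma_1\wt\M(-k)\sigma_1$ for $\Im k<0$. The second column of the jump of $\M$ gives
\[
\wt\M^{(1)}_+-\wt\M^{(1)}_-=\sigma_1\Big(T(k)\M_+^{(2)}-\frac{\M_-^{(2)}}{T(-k)}\Big)
=-\frac{R\,\e^{-2ikx}}{T(-k)}\,\sigma_1\M_+^{(1)}=L\,\e^{-2ikx}\wt\M_+^{(2)} .
\]
By \eqref{column}, $\wt\M$ solves RHP~\ref{RHP} with $r=L$ at the point $-x$. Its first coefficient at infinity is $\wt m=-m-iT_1\sigma_3$. Hence \eqref{dlog} gives $(\ln\wt D_\pm)'(-x)=T_1-(\ln D_\pm)'(x)$. Thus $D_\pm(x)=C_\pm\e^{T_1x}\wt D_\pm(-x)$ with constants $C_\pm>0$.

By \eqref{dlog} and by \eqref{column} at $k=0$,
\[
\frac{\wt D_+(-x)}{\wt D_-(-x)}=\frac{(\M_{11}+\M_{21})(+i0)}{T(0)}=\frac{1-\sqrt\gamma}{\sqrt{1-\gamma}}\,\frac{D_+(x)}{D_-(x)},
\qquad\text{so}\qquad\frac{C_+}{C_-}=\sqrt{\frac{1+\sqrt\gamma}{1-\sqrt\gamma}} .
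\]
For the product we use \cite[Theorem 2]{FTZ22} with the density $\pi^{-1/2}\e^{-u^2}$. Let $g_n$ be the $N(0,n)$ density. That theorem states that for $\gamma<1$, as $x\to-\infty$,
\begin{equation}\label{FTZ}
\ln\det(1-H_x^2)=2x\sum_{n\ge1}\frac{\gamma^n}ng_n(0)+\int_0^\infty u\Big(\sum_{n\ge1}\frac{\gamma^n}ng_n(u)\Big)^2\d u+o(1).
\end{equation}
The first sum is $T_1$, and $\wt D_\pm(+\infty)=1$. Therefore
\[
\ln(C_+C_-)=\frac1{2\pi}\sum_{m,n\ge1}\frac{\gamma^{m+n}}{(m+n)\sqrt{mn}}=\frac1{2\pi}\int_0^\gamma\Li_{1/2}(s)^2\,\frac{\d s}s=\ln\frac{E^2}{\sqrt{1-\gamma}} .
\]
The ratio and the product give $C_\pm=E/\sqrt{1\mp\sqrt\gamma}$.
\end{proof}

For $y>0$ we compute $\wt f(y)=-\frac1{2\pi}\int_\R L(k)\e^{iky}\d k$ by residues. Close the contour along the arcs $|k^2+\kappa^2|=4\pi(N+\frac12)$, $\Im k\ge0$, whose length is $\O(\sqrt N)$. On the circles $|z|=\pi(N+\frac12)$ one has $|\sinh z|\ge c\,\e^{|\Re z|}$. So by \eqref{L}, on the arcs
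\[
|L(k)\e^{iky}|\le C\e^{-|\Re k^2|/4-y\Im k}\le C'\e^{-c'|k|},\qquad c'=c'(y)>0 .
\]
Letting $N\to\infty$, we obtain $\wt f(y)=-\sum_{n\in\Z}2p_nc_n\e^{-p_ny}$. Hence for $x<0$ the operator $\wt H_{-x}$ has kernel
\[
-\sum_{n\in\Z}2p_nc_n\e^{2p_nx}\,\e^{-p_nu}\e^{-p_nv}.
\]
The $n$-th term has trace norm $|p_nc_n|\e^{2\beta_nx}/\beta_n$, so the series converges in trace norm. Consequently
\[
\wt D_\pm(-x)=\lim_{N\to\infty}\det\Big[\delta_{mn}\mp\frac{2p_nc_n\e^{2p_nx}}{p_m+p_n}\Big]_{|m|,|n|\le N}=\sum_{S\subset\Z}(\mp1)^{|S|}W_S(x).
\]
Here we expanded in principal minors and used Cauchy's determinant. With \eqref{LR}, this proves \eqref{series} for $x<0$. It extends to $\Omega_-$ by analyticity.

\subsection{The limit $\gamma\to1$, and proof of \eqref{series1} and (d)}

For $S\subset\Z^*$, combine the terms $S$ and $S\cup\{0\}$ of \eqref{series}. Since $c_0\e^{2\kappa x}=\e^{-\kappa X}$, we get
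\begin{equation}\label{paired}
D_\pm=E\,\e^{T_1x}\phi_\pm\,(1+\Sigma_\pm),\qquad
\Sigma_\pm=\sum_{\emptyset\ne S\subset\Z^*}(\mp1)^{|S|}(1\pm\eta_S\tau_\pm)W_S,
\end{equation}
where
\[
\phi_\pm=\frac{1\mp\e^{-\kappa X}}{\sqrt{1\mp\sqrt\gamma}},\qquad
\tau_\pm=\frac\kappa{\e^{\kappa X}\mp1},\qquad
\eta_S=\frac1\kappa\Big(1-\prod_{n\in S}\Big(\frac{p_n-\kappa}{p_n+\kappa}\Big)^2\Big).
\]
The factors in the last product have modulus at most one. So
\[
|\eta_S|\le\sum_{n\in S}\frac{4|p_n|}{|p_n+\kappa|^2}\le\frac{2|S|}{\sqrt\pi}.
\]
Since $\ell>0$, in $\Omega_-$ we have $|\tau_\pm|\le1/\Re X\le1/(\sqrt2|x|)$. Thus
\begin{equation}\label{eta}
|\eta_S\tau_\pm|\le|S|/|x| .
\end{equation}
As $\gamma\to1$ we have $1-\sqrt\gamma\sim\kappa^2/4$, and
\[
\phi_+\to2X,\quad\phi_-\to\sqrt2,\quad\tau_+\to1/X,\quad\tau_-\to0,\quad\eta_S\to\sum_{n\in S}4/p_n .
\]
The determinants are continuous in $\gamma$. By \eqref{Wbound} and \eqref{eta}, dominated convergence applies to \eqref{paired}. The limit is \eqref{series1}, which completes (c). With these limiting values, \eqref{paired} and \eqref{eta} hold at $\gamma=1$ too.

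Now let $x\in\Omega_-$ with $d=d(x)\ge1$. Then $|1\pm\eta_S\tau_\pm|\le2^{|S|}$. So for all $\gamma$, by \eqref{Wbound},
\begin{equation}\label{Sigma}
|\Sigma_\pm|\le\exp\Big(\frac1{2\pi}\sum_{n\ge1}\frac{\e^{-2\sqrt{2\pi n}\,d}}n\Big)-1\le3\,\e^{-2\sqrt{2\pi}\,d}<\frac12 .
\end{equation}
Cauchy's estimate on discs of radius $\frac12$ shows that, for $d\ge2$, both $\ln(1+\Sigma_\pm)$ and its derivative are $\O(\e^{-2\sqrt{2\pi}\,d})$, with an absolute constant. By \eqref{qD},
\[
\int_x^{+\infty}q=\ln\frac{D_+}{D_-},\qquad\int_x^{+\infty}q^2=\partial_x\ln(D_+D_-).
\]
Since $\partial_x\ln\phi_\pm=\mp2\tau_\pm$, formulas \eqref{uniform} follow from \eqref{paired}.

Finally, fix $\gamma$ and let $\Re x\to-\infty$ with $|\Im x|\le1$. Because $\min(\beta_2,2\beta_1)>\beta_1$, the same bounds give
\[
\ln(1+\Sigma_\pm)=\mp\big(c_1\e^{2p_1x}+c_{-1}\e^{2p_{-1}x}\big)+\O\big(|x|^{-1}\e^{2\beta_1\Re x}\big).
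\]
By Cauchy's estimate this may be differentiated on the real axis, which gives \eqref{sharp}. This proves (d).

\section{Analysis for $x\to\pm i\infty$ and proof of (e)}

By conjugation it suffices to take $x=-iy$ with $y\ge1$. Then $w=\sqrt\gamma\,\e^{-V}$, where $V(k)=k^2/4-2ky$.

\subsection{An equilibrium measure}

Let $b=2\pi y$, and let $\mu$ be the measure on $(0,b)$ with density
\[
\rho(s)=\frac s{2\pi^2}\operatorname{arcosh}\frac bs=\frac1{2\pi^2}\int_s^b\frac{s\,\d t}{\sqrt{t^2-s^2}} .
\]
Put $U(k)=\int\ln\big|\frac{k+s}{k-s}\big|\,\d\mu(s)$ and $\mathcal E=\int U\d\mu$.

\begin{lemma}\label{lem:mu}
The measure $\mu$ has mass $y^2$, and $\rho\le y/\pi$. Moreover,
\[
\mathcal E=-\frac12\int V\d\mu=\frac{\pi^2}6y^4,\qquad\int_\R\e^{-V-2U}\d k\le Cy .
\]
\end{lemma}

\begin{proof}
The bound on $\rho$ follows from $\operatorname{arcosh}z\le z$. Integrating first in $s$, we find that the moments of $\mu$ of orders $0,1,2$ are $y^2$, $\pi^2y^3/3$ and $4\pi^2y^4/3$. Thus $\int V\d\mu=-\pi^2y^4/3$. For $k\ge0$, integration by parts gives
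\[
\int_0^t\ln\Big|\frac{k+s}{k-s}\Big|\frac{s\,\d s}{\sqrt{t^2-s^2}}
=\mathrm{p.v.}\!\int_{-t}^t\frac{\sqrt{t^2-s^2}}{k-s}\,\d s=\pi\Big(k-\sqrt{(k^2-t^2)_+}\Big).
\]
Hence $2U(k)=2ky-\frac1\pi\int_0^{\min(k,b)}\sqrt{k^2-t^2}\,\d t$. So $V+2U=0$ on $[0,b]$, which gives the value of $\mathcal E$, and $V+2U\ge0$ on $[b,\infty)$. Also $0\le U(k)\le ky$ for $k\ge0$, and $U$ is odd. Therefore $V+2U\ge k^2/8$ for $k\le0$ and for $k\ge16y$. This bounds the last integral.
\end{proof}

\subsection{Upper bound}

Let $\varepsilon=1/y$. The kernel of $H_x$ equals $\frac1{2\pi}\int_{\R+i\varepsilon}w(k)\e^{ik(u+v)}\d k$. Insert this into the Fredholm series, integrate over the space variables, and use Cauchy's determinant. The result is
\begin{equation}\label{gas}
D_\pm=\sum_{n\ge0}\frac{(\pm i)^n}{n!}\int_{(\R+i\varepsilon)^n}\prod_{j<l}\Big(\frac{k_j-k_l}{k_j+k_l}\Big)^2\prod_{j=1}^n\frac{w(k_j)\,\d k_j}{4\pi k_j}.
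\end{equation}
Write $k_j=t_j+i\varepsilon$ and introduce the positive semidefinite kernel
\[
G(t,s)=\frac12\ln\frac{(t+s)^2+4\varepsilon^2}{(t-s)^2+4\varepsilon^2}=2\int_0^\infty\e^{-2\varepsilon\xi}\sin(t\xi)\sin(s\xi)\,\frac{\d\xi}\xi .
\]
Let $U_\varepsilon(t)=\int G(t,s)\d\mu(s)$. We have
\[
G(t,s)=\ln\Big|\frac{t+s}{t-s}\Big|+\chi(t+s)-\chi(t-s),\qquad\chi(t)=\frac12\ln\Big(1+\frac{4\varepsilon^2}{t^2}\Big).
\]
The function $\chi$ is positive, decreases in $|t|$, and has integral $2\pi\varepsilon$. Hence $|U_\varepsilon-U|\le2\pi\varepsilon\sup\rho\le2$ and $\int U_\varepsilon\d\mu\le\mathcal E$.

Now $\big|\frac{k_j-k_l}{k_j+k_l}\big|\le\e^{-G(t_j,t_l)}$ and $|k_j|=\varepsilon\,\e^{G(t_j,t_j)}$. Positivity of $G$, applied to the signed measure $\sum_j\delta_{t_j}-\mu$, gives
\[
\prod_j\frac1{|k_j|}\prod_{j<l}\Big|\frac{k_j-k_l}{k_j+k_l}\Big|^2\le y^n\exp\Big(-\sum_{j,l}G(t_j,t_l)\Big)\le y^n\exp\Big(\mathcal E-2\sum_jU_\varepsilon(t_j)\Big).
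\]
Also $|w(k_j)|\le\e^{1-V(t_j)}$. Summing \eqref{gas} and using Lemma~\ref{lem:mu}, we obtain
\begin{equation}\label{upper}
\ln|D_\pm(-iy)|\le\mathcal E+\frac{\e^5y}{4\pi}\int_\R\e^{-V-2U}\d k\le\frac{\pi^2}6y^4+Cy^2 .
\end{equation}

\subsection{Lower bound}

The terms of \eqref{gas} oscillate, so we return to the operator $K$ of \eqref{K}. For $k,k'>0$ its kernel is $i\sqrt{w(k)w(k')}/(2\pi(k+k'))$. If $e_1,\dots,e_n$ are orthonormal, nonnegative and supported in $(0,\infty)$, the compression of $K$ to their span is therefore $i\mathcal B$, where
\[
\mathcal B_{jl}=\iint\frac{\sqrt{w(k)w(k')}}{2\pi(k+k')}\,e_j(k)e_l(k')\,\d k\,\d k'
\]
is a positive semidefinite matrix.

\begin{lemma}\label{lem:compress}
For every such system, $|(D_+D_-)(-iy)|\ge\e^{-Cy^2}16^{-n}(\det\mathcal B)^2$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $Z=1-K^2$. By \eqref{detK}, the left side is the product of the eigenvalues of $|Z|=(Z^*Z)^{1/2}$.

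Consider first the eigenvalues below $1$. By \eqref{quarter} and the min-max principle, the $j$-th smallest is at least $\max(\frac14,1-s_j(K^2))$. By Lemma~\ref{lem:sing},
\[
s_j(K^2)\le\|w\|_\infty\,s_j(H_x)\le C\e^{16y^2-j/200}.
\]
So the product of these eigenvalues is at least $\e^{-Cy^2}$.

Next let $\|g\|=1$ and $t=\|Kg\|$. By \eqref{herm},
\[
t^2=\langle(K+K^*)Kg,g\rangle-\langle K^2g,g\rangle\le t+1+\|Zg\| .
\]
This gives $\|Zg\|\ge t^2/4$ for $t\ge2$. Together with \eqref{quarter}, we get $\|Zg\|\ge t^2/16$ for all $t$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathcal B$. On the span of the first $j$ eigenvectors, $t\ge|\langle Kg,g\rangle|\ge\lambda_j$. By min-max, the product of the eigenvalues of $|Z|$ above $1$ is at least $\prod_j\max(1,\lambda_j^2/16)\ge16^{-n}(\det\mathcal B)^2$.
\end{proof}

Take $n=\lfloor y^2\rfloor$. For the rest of this section, $\mu,\rho,b,V,\mathcal E$ refer to the parameter $\sqrt n$ in place of $y$, while $w$ is unchanged. Then $\mu$ has mass $n$, and $w\ge\sqrt\gamma\,\e^{-V}$ on $(0,\infty)$.

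Cut $(0,b)$ into consecutive intervals $I_1,\dots,I_n$ of $\mu$-mass one. Let $e_j$ be the normalization of $\rho\,\mathbf 1_{I_j}$, and note that $\|\rho\,\mathbf 1_{I_j}\|^2\le\sup\rho\le\sqrt n/\pi$. Let $k_j,k_j'$, $1\le j\le n$, be independent random points, with $k_j$ and $k'_j$ of law $\mu|_{I_j}$. By multilinearity and Cauchy's determinant,
\[
\det\mathcal B\ge(2\sqrt n)^{-n}\,\mathbb E\Bigg[\prod_j\sqrt{w(k_j)w(k_j')}\;\frac{\prod_{j<l}(k_l-k_j)(k_l'-k_j')}{\prod_{j,l}(k_j+k_l')}\Bigg].
\]
The quantity in brackets is positive. The mean of its logarithm equals
\[
\int\ln w\,\d\mu-\mathcal E-\sum_j\iint_{I_j\times I_j}\ln|k-k'|\,\d\mu(k)\,\d\mu(k').
\]
By Lemma~\ref{lem:mu}, the first term is at least $2\mathcal E+\frac n2\ln\gamma$. The last sum is at most $\sum_j\ln|I_j|\le n\ln(b/n)=n\ln(2\pi/\sqrt n)$. Jensen's inequality now gives
\[
\det\mathcal B\ge\Big(\frac{\sqrt\gamma}{4\pi}\Big)^n\e^{\pi^2n^2/6}.
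\]
By Lemma~\ref{lem:compress}, $\ln|(D_+D_-)(-iy)|\ge\frac{\pi^2}3y^4-C_\gamma y^2$. Subtracting \eqref{upper} for one factor gives the lower bound for the other. This proves (e).

\section{Distribution of the poles, and proof of (f)}

\subsection{The angle $\pi/4$ is sharp}

Suppose that, for one choice of sign and some $\varepsilon\in(0,\pi/8)$, the sector $|\arg(\pm x)|<\pi/4+2\varepsilon$ contains only finitely many poles. By (a), $g(z)=\ln D_-(\pm z)$ is then analytic for large $|z|$ in $|\arg z|<\pi/4+2\varepsilon$, and $\Re g\le C|z|^4$ there. On the positive axis $g=\O(z)$, by \eqref{right} or by (c). Apply the Borel--Carath\'eodory inequality along a chain of boundedly many discs of radius comparable to $|z|$, starting on that axis. For a large $z_0>0$ we obtain
\begin{equation}\label{poly}
g(z)=\O(|z|^4),\qquad|\arg(z-z_0)|\le\pi/4+\varepsilon .
\end{equation}

\textbf{The right sector.} Put $z=z_0+\xi^{\theta}$ with $\theta=\frac12+\frac{2\varepsilon}\pi$. Then $g(z)/z^4$ is bounded and analytic in $\Re\xi>0$. By \eqref{right} it is $\O(\e^{-4\xi^{2\theta}})$ as $\xi\to+\infty$, and $2\theta>1$. A bounded analytic function in this half-plane that decays faster than every exponential on the positive axis vanishes identically, by the Phragm\'en--Lindel\"of principle. So $D_-\equiv1$, which contradicts (c).

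\textbf{The left sector.} Let $\Psi(\lambda)=\int_{z_0}^\infty g(z)\e^{-\lambda z}\d z$ for $\Re\lambda>0$. By \eqref{poly} we may rotate the ray of integration. So $\Psi$ continues analytically to $|\arg\lambda|<3\pi/4+\varepsilon$.

On the other hand, take the logarithm of the series for $D_-$ in (c). For every $N$, as $z\to+\infty$, the function $g(z)$ is a linear function, plus a finite combination of exponentials $\e^{-2pz}$, plus $\O(\e^{-Nz})$. Each $p$ is a sum of some $p_m$, with repetitions allowed. Hence $\Psi$ is meromorphic in $\mathbb C$. It has a pole at $-2p_n$, with residue $c_n\ne0$, provided $p_n$ is not a sum of two or more $p_m$.

In such a sum every index would satisfy $|m|<|n|$, by comparison of real parts. For $\gamma=1$ and $n=1$ there is no such index, and $|\arg(-2p_1)|=3\pi/4$. For $\gamma<1$ and $n\ge1$, all these $p_m$ have $|\arg p_m|<\arg p_n$, so their sum is not $p_n$; moreover $|\arg(-2p_n)|\to3\pi/4$ as $n\to\infty$. In both cases $\Psi$ has a pole inside its sector of analyticity, a contradiction.

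\subsection{Counting the poles}

Let $\Delta=D_+D_-$. By (a) and Jensen's formula,
\begin{equation}\label{Jensen}
\sum_{|x_j|<t}\nu_j^2=\O(t^4),\qquad\int_0^{2\pi}\big|\ln|\Delta(-2i+t\e^{i\theta})|\big|\,\d\theta=\O(t^4).
\end{equation}
By conjugation we may assume that $\Gamma$ lies in the upper half-plane. The shifted octant $\Gamma-2i$ contains $\Gamma$. Outside a bounded set, the rest of it lies in $\Omega_+$ or in $\Omega_-$. So by (b) the two octants contain the same poles, up to finitely many.

For one choice of sign, $\xi=\pm(x+2i)^4$ maps $\Gamma-2i$ onto the closed upper half-plane. Put $\Phi(\xi)=\Delta(x)$. One side of $\Gamma-2i$ lies on the imaginary axis, where (e) applies. Far out, the other side lies in $\Omega_\pm$ and has $d(x)=2$. There $\ln|\Delta|=\O(|x|)$, by \eqref{right} or by \eqref{paired} and \eqref{Sigma}. Thus
\[
\ln|\Phi(u)\Phi(-u)|=\frac{\pi^2}3u+\O(u^{3/4}),\qquad u\to+\infty .
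\]
Let $\xi_j$ be the image of $x_j$, and fix a large $u_0$ such that $\Phi$ has no zeros on $|\xi|=u_0$. Carleman's formula \cite[\S3.7]{Ti} states that, as $N\to\infty$,
\begin{multline*}
\sum_{u_0<|\xi_j|<N}\nu_j^2\Big(\frac1{|\xi_j|^2}-\frac1{N^2}\Big)\Im\xi_j
=\frac1{\pi N}\int_0^\pi\ln|\Phi(N\e^{i\theta})|\sin\theta\,\d\theta\\
+\frac1{2\pi}\int_{u_0}^N\Big(\frac1{u^2}-\frac1{N^2}\Big)\ln|\Phi(u)\Phi(-u)|\,\d u+\O(1).
\end{multline*}
The second term on the right is $\frac\pi6\ln N+\O(1)$. By \eqref{Jensen}, the first term on the right and the sum $N^{-2}\sum\nu_j^2\Im\xi_j$ are $\O(1)$. Furthermore,
\[
\frac{\Im\xi_j}{|\xi_j|^2}=\big|\Im(x_j+2i)^{-4}\big|=\big|\Im x_j^{-4}\big|+\O(|x_j|^{-5}),
\]
and $\sum\nu_j^2|x_j|^{-5}<\infty$ by \eqref{Jensen}. Take $N=t^4$. Replacing the cutoff $|x_j+2i|<t$ by $|x_j|<t$ costs $\O(1)$, again by \eqref{Jensen}. This proves the first formula in \eqref{count}.

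By that formula there is $\Lambda>1$ such that, for all large $t$, the poles in $\Gamma$ with $t/\Lambda\le|x_j|<t$ contribute at least $1$ to its left side. Each contributes at most $\nu_j^2(\Lambda/t)^4$. Hence the sum of their $\nu_j^2$ is at least $(t/\Lambda)^4$. The matching upper bound is in \eqref{Jensen}. This proves (f), and Theorem~\ref{main}.

\end{document}
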